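# A Change-of-Measure Proof of $\mathscr H$-Consistency Bounds for Learning to Defer with Multiple Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Mao, Mohri and Zhong (2023), which turns an $\mathscr H$-consistency bound for multi-class classification into one for *learning to defer with multiple experts*. We show that the deferral regret and the surrogate regret, minimizability gaps included, are the same multiple of two classification regrets under one reweighted distribution. The theorem then follows by applying its hypothesis once. The argument computes no best-in-class conditional loss and uses neither a pointwise bound nor Jensen's inequality. In particular, the concavity assumption of the original statement is not needed.

## 1 Introduction

A predictor deployed alongside specialists, whether people or larger models, need not answer every query itself. It can pass a query to one of them and pay a cost that reflects that specialist's errors and fees. Deciding when to do so, and whom to ask, is the problem of *learning to defer with multiple experts*.

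The problem grew out of classification with a reject option (Chow, 1970), where declining to answer has a fixed price. Madras et al. (2018) let the price depend on an expert's decision. Bayes-consistent surrogate losses were then found by Mozannar and Sontag (2020) for one expert and by Verma et al. (2023) for several.

Mao et al. (2023, Theorem 1) proved a stronger guarantee for a whole family of surrogates: whenever a classification loss admits an *$\mathscr H$-consistency bound* (Awasthi et al., 2022), so does the deferral surrogate built from it. Their proof works one input at a time. It computes three conditional regrets, compares them, and integrates the comparison using concavity. Yet both the hypothesis and the conclusion concern entire distributions. Can one pass directly from the first to the second?

**Our contributions.** We show that one can. We read the surrogate loss as a reweighting of the data (Section 3) and obtain the theorem, with the same constants and fewer assumptions, from the classification bound for the reweighted distribution (Section 4). We then identify the steps of the earlier proof that this removes (Section 5).

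Absorbing weights into a distribution is a classical idea (Zadrozny et al., 2003), and Cao et al. (2022) used an augmented distribution for rejection at a constant cost. Our observation is that, once the input marginal is reweighted too, this device handles arbitrary costs in $[0,1]$ and carries over the minimizability gaps of every hypothesis set exactly. Earlier work is discussed further in Appendix A, and Appendix B contains the entire proof.

## 2 Preliminaries

Let $\mathscr X$ be the input space and $\mathscr Y=[n]=\{1,\dots,n\}$ the label set. With $n_e$ experts, the possible answers form the set $\overline{\mathscr Y}=[n+n_e]$, where $n+j$ means deferring to expert $j$. Let $\mathscr H$ be any set of functions $h\colon\mathscr X\times\overline{\mathscr Y}\to\mathbb R$. The answer $\mathsf h(x)$ of $h$ is the maximizer of $h(x,\cdot)$, with ties resolved by a fixed rule.

Expert $j$ has a cost $c_j(x,y)\in[\underline c_j,\overline c_j]\subseteq[0,1]$, and the *deferral loss* is

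$$
\mathsf L_{\rm def}(h,x,y)=
\begin{cases}
1_{\mathsf h(x)\neq y}&\text{if }\mathsf h(x)\in[n],\\
c_j(x,y)&\text{if }\mathsf h(x)=n+j.
\end{cases}
\tag{1}
$$

The zero-one loss over $\overline{\mathscr Y}$ is $\ell_{0\text{-}1}(h,x,k)=1_{\mathsf h(x)\ne k}$.

For a loss $\lambda$ and a given distribution, $\mathscr E_\lambda(h)$ is the expected loss of $h$, and $\mathscr E^*_\lambda(\mathscr H)=\inf_{h\in\mathscr H}\mathscr E_\lambda(h)$. As in the original statement, we take for granted the measurability and integrability needed to define the quantities in the bounds.

## 3 General surrogate losses

Given a classification loss $\ell$ over $\overline{\mathscr Y}$, Mao et al. (2023) define the surrogate

$$
\mathsf L(h,x,y)=\ell(h,x,y)+\sum_{j=1}^{n_e}\bigl(1-c_j(x,y)\bigr)\,\ell(h,x,n+j).
\tag{2}
$$

This loss treats an example $(x,y)$ as $n_e+1$ classification examples: $(x,y)$ with weight $1$, and each $(x,n+j)$ with weight $1-c_j(x,y)$. Under a distribution $\mathscr D$ over $\mathscr X\times\mathscr Y$, their expected total weight is

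$$
Z=n_e+1-\sum_{j=1}^{n_e}\mathbb E_{\mathscr D}[c_j(x,y)].
$$

The bounds on the costs give

$$
1\;\le\; n_e+1-\sum_{j=1}^{n_e}\overline c_j\;\le\; Z\;\le\; n_e+1-\sum_{j=1}^{n_e}\underline c_j .
\tag{3}
$$

Dividing all weights by $Z$ yields a probability distribution $\widetilde{\mathscr D}$ over $\mathscr X\times\overline{\mathscr Y}$. This is the only construction we need.

## 4 $\mathscr H$-consistency bounds for surrogate losses

**Minimizability gaps.** The *minimizability gap* of a loss $\lambda$ is the non-negative number

$$
\mathscr M_\lambda(\mathscr H)=\mathscr E^*_\lambda(\mathscr H)-\mathbb E_x\Bigl[\inf_{h'\in\mathscr H}\mathbb E_{y|x}[\lambda(h',x,y)]\Bigr].
$$

**$\mathscr H$-consistency bounds.** These bounds compare, for two losses, the quantity

$$
\mathscr R_\lambda(h,\mathscr P)=\mathscr E_\lambda(h)-\mathscr E^*_\lambda(\mathscr H)+\mathscr M_\lambda(\mathscr H),
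$$

with every term computed under the distribution $\mathscr P$. We call it the *regret*. The two occurrences of $\mathscr E^*_\lambda(\mathscr H)$ cancel, so

$$
\mathscr R_\lambda(h,\mathscr P)=\mathbb E_x\Bigl[\sup_{h'\in\mathscr H}\mathbb E_{y|x}\bigl[\lambda(h,x,y)-\lambda(h',x,y)\bigr]\Bigr].
\tag{4}
$$

**Theorem 1 ($\mathscr H$-consistency bounds for deferral).** *Let $\Gamma\colon\mathbb R_+\to\mathbb R_+$ be non-decreasing. Suppose that, for every distribution $\mathscr P$ over $\mathscr X\times\overline{\mathscr Y}$ and every $h\in\mathscr H$,*

$$
\mathscr R_{\ell_{0\text{-}1}}(h,\mathscr P)\le\Gamma\bigl(\mathscr R_\ell(h,\mathscr P)\bigr).
\tag{5}
$$

*Then, for every distribution $\mathscr D$ over $\mathscr X\times\mathscr Y$ and every $h\in\mathscr H$,*

$$
\mathscr R_{\mathsf L_{\rm def}}(h,\mathscr D)
\;\le\; Z\,\Gamma\!\left(\frac{\mathscr R_{\mathsf L}(h,\mathscr D)}{Z}\right)
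\;\le\;\Bigl(n_e+1-\sum_{j=1}^{n_e}\underline c_j\Bigr)\,
\Gamma\!\left(\frac{\mathscr R_{\mathsf L}(h,\mathscr D)}{n_e+1-\sum_{j=1}^{n_e}\overline c_j}\right).
\tag{6}
$$

*If $\Gamma$ is linear, then $\mathscr R_{\mathsf L_{\rm def}}(h,\mathscr D)\le\Gamma(\mathscr R_{\mathsf L}(h,\mathscr D))$.*

The inequality between the outer terms of (6), together with the last assertion, is Theorem 1 of Mao et al. (2023). They assume in addition that $\Gamma$ is concave and that $\Gamma(0)=0$.

Appendix B gives the proof. It checks that the regrets of $\mathsf L_{\rm def}$ and $\mathsf L$ under $\mathscr D$ are $Z$ times those of $\ell_{0\text{-}1}$ and $\ell$ under $\widetilde{\mathscr D}$. The first inequality of (6) is then (5) for $\widetilde{\mathscr D}$, multiplied by $Z$.

Substituting a power function in that inequality, and using $Z\le n_e+1$ and $\mathscr M_{\mathsf L_{\rm def}}(\mathscr H)\geq0$, gives the following.

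**Corollary 2.** *Suppose that (5) holds with $\Gamma(t)=\beta t^\alpha$, where $\beta>0$ and $0<\alpha\le1$. If $\mathscr M_{\mathsf L}(\mathscr H)=0$, then every $h\in\mathscr H$ satisfies*

$$
\mathscr E_{\mathsf L_{\rm def}}(h)-\mathscr E^*_{\mathsf L_{\rm def}}(\mathscr H)
\le\beta\,(n_e+1)^{1-\alpha}\bigl(\mathscr E_{\mathsf L}(h)-\mathscr E^*_{\mathsf L}(\mathscr H)\bigr)^{\alpha}.
$$

For square-root bounds, the factor is thus $\sqrt{n_e+1}$, where Tables 1–3 of Mao et al. (2023) have $n_e+1$.

## 5 Benefits of the change of measure

The original proof (Mao et al., 2023, Appendix C) and ours start from the same point. Both write the conditional losses in terms of weights $q(x,k)$, whose sum $Q(x)$ depends on the input. The original proof then takes three steps that ours does not need.

1. **Solving the conditional problems.** It finds the best-in-class conditional deferral and zero-one losses in terms of the answers that $\mathscr H$ can produce at $x$, the latter through a lemma of Awasthi et al. (2022). We never evaluate the supremum in (4).

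2. **Localizing the hypothesis.** It uses a pointwise form of (5), which amounts to invoking (5) for a separate distribution at each input. We invoke (5) once, as stated.

3. **Integrating a nonlinear bound.** It returns to expected losses through Jensen's inequality, which requires concavity and some care with $Q(x)$. The printed argument moves $Q(x)$ outside the expectation as though it were constant. This can be repaired by first replacing $Q(x)$ with its upper and lower bounds. In our proof, $Q(x)$ cancels before $\Gamma$ appears.

The transfer also loses nothing. For each $\mathscr D$ and $h$, the first inequality of (6) is *equivalent* to (5) for $\widetilde{\mathscr D}$. A classification bound valid only under a distributional assumption, such as low noise, therefore transfers whenever $\widetilde{\mathscr D}$ satisfies that assumption.

## 6 Conclusion

The $\mathscr H$-consistency bound for learning to defer with multiple experts is a classification bound evaluated at a reweighted distribution. This accounts for the constants in the theorem, which are the two extreme values of one normalizing factor, and for their disappearance when $\Gamma$ is linear.

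## Appendix A. Related work

The principle that a weighted expected loss is a multiple of an unweighted one under another distribution is the translation theorem of Zadrozny et al. (2003). The closest precedent for our argument is due to Cao et al. (2022), who identify rejection at a constant cost with classification over one extra label. For a single expert with constant cost, $\widetilde{\mathscr D}$ is their augmented distribution, and the input marginal does not change. Mao et al. (2024) give the transfer of $\mathscr H$-consistency bounds in that case.

For variable costs, Charusaie et al. (2022) transfer Bayes-consistency from a general classification loss to deferral. The weights $q$ used below, and their normalization at each input, are those of Mao et al. (2023). They also appear in the study of underfitting by Liu et al. (2026). The pointwise proof is reproduced by Mao (2025), and Rayan and Tewari (2025) likewise combine a pointwise bound with Jensen's inequality for deferral on sequences.

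Constants sharper than those of Mao et al. (2023) are known in related settings, so our contribution is the proof rather than the improved factor in Corollary 2. Dang et al. (2026) give an online analogue of the first inequality of (6), with a time average in place of $Z$, assuming a pointwise bound with concave $\Gamma$. For the logistic loss and all measurable functions, Montreuil et al. (2026) state a bound that does not depend on the number of experts.

## Appendix B. Proof of $\mathscr H$-consistency bounds for deferral (Theorem 1)

*Proof.* For $k\in[n]$ and $j\in[n_e]$, set

$$
q(x,k)=\mathbb P_{\mathscr D}(y=k\mid x),\qquad q(x,n+j)=1-\mathbb E_{y|x}[c_j(x,y)].
$$

Taking conditional expectations in (1) and (2) gives, for every $h\in\mathscr H$,

$$
\mathbb E_{y|x}[\mathsf L_{\rm def}(h,x,y)]=1-q(x,\mathsf h(x)),
\qquad
\mathbb E_{y|x}[\mathsf L(h,x,y)]=\sum_{k\in\overline{\mathscr Y}}q(x,k)\,\ell(h,x,k).
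\tag{7}
$$

The weights $q(x,k)$ are non-negative, and their sum $Q(x)$ over $k\in\overline{\mathscr Y}$ is at least $1$ and has mean $Z$. We may therefore define a distribution $\widetilde{\mathscr D}$ by drawing $x$ with density $Q(x)/Z$ relative to the input marginal of $\mathscr D$, and then drawing $k$ with probability $q(x,k)/Q(x)$.

Write (4) for $\widetilde{\mathscr D}$. The positive factor $1/Q(x)$ comes out of the supremum and cancels the $Q(x)$ in the density, leaving

$$
Z\,\mathscr R_\lambda(h,\widetilde{\mathscr D})
=\mathbb E_{x\sim\mathscr D}\Bigl[\sup_{h'\in\mathscr H}\sum_{k\in\overline{\mathscr Y}}q(x,k)\bigl(\lambda(h,x,k)-\lambda(h',x,k)\bigr)\Bigr].
$$

For $\lambda=\ell$, the right-hand side is $\mathscr R_{\mathsf L}(h,\mathscr D)$, by (7) and (4). For $\lambda=\ell_{0\text{-}1}$, the sum equals $q(x,\mathsf h'(x))-q(x,\mathsf h(x))$, so the right-hand side is $\mathscr R_{\mathsf L_{\rm def}}(h,\mathscr D)$, again by (7) and (4). Hypothesis (5) for $\widetilde{\mathscr D}$ thus reads

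$$
\frac{\mathscr R_{\mathsf L_{\rm def}}(h,\mathscr D)}{Z}\le\Gamma\!\left(\frac{\mathscr R_{\mathsf L}(h,\mathscr D)}{Z}\right),
$$

which is the first inequality of (6). The second follows from (3), since $\Gamma$ is non-negative and non-decreasing. Finally, if $\Gamma$ is linear, then $Z\,\Gamma(t/Z)=\Gamma(t)$. $\blacksquare$
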